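\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,url}

\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\sn}{{\sim}}
\newcommand{\nfour}{\mathsf{N4}}
\newcommand{\ck}{\mathsf{CK}}
\newcommand{\cn}{\mathsf{CN4K}}
\newcommand{\Lg}{\mathsf{L}}
\newcommand{\HL}{\mathcal{H}\mathsf{L}}
\newcommand{\GL}{\mathcal{G}\mathsf{L}}
\newcommand{\Mf}{\mathfrak{M}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\st}[2]{\langle #1,#2\rangle}
\newcommand{\rr}{\mathbf{r}}

\begin{document}
\title{A Short Proof of Completeness and Cut-Admissibility for
Paraconsistent Constructive Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Completeness and Cut-Admissibility}
\institute{}
\maketitle

\begin{abstract}
We consider the paraconsistent constructive modal logic $\cn$ and its four
extensions introduced by Gao, Kozhemiachenko, and Olivetti. We give one short
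proof that their Hilbert calculi are strongly complete and that their sequent
calculi are complete and admit cut. It uses a Kripke model whose states are
unprovable sequents, where the succedent of a state restricts its modal
successors. Prime theories, segments, structural lemmas, and cut reductions are
not needed. Infinite sets of premises are handled by first-order compactness.
The same model gives the five logics the finite model property with an
exponential bound, and hence decidability.

\keywords{constructive modal logic \and Nelson logic \and completeness \and
cut-admissibility \and finite model property.}
\end{abstract}

\section{Introduction}

Completeness proofs for constructive modal logics have long needed more than
prime theories. Since $\lozenge$ does not distribute over disjunction, states
that verify the same formulas are given different modal successors.
Wijesekera~\cite{Wijesekera} did this with \emph{segments}, which pair a theory
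with a family of theories. Segments remain a standard tool for the logic $\ck$
and its relatives (cf.~\cite{GSC}, and~\cite{Sato} for a survey of these logics).

Gao, Kozhemiachenko, and Olivetti~\cite{GKO} combined constructive modalities
with Nelson's paraconsistent logic $\nfour$~\cite{AN}. For each of five classes
of frames, they showed that a Hilbert calculus is strongly complete and that a
sequent calculus admits cut and is complete. Decidability follows. Their proof
has two parts. The first builds a canonical model from segments with four
families of theories and then adjusts it to the other classes of frames. The
second eliminates cut by double induction. It relies on height-preserving
weakening, inversion, and contraction, and on cut-elimination for
$\nfour$~\cite{KW}. We know of no other proof of these results. The recent
completeness theorem of Sedl\'ar and Vigiani~\cite{SV} for modal Nelson logics
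concerns different truth conditions.

Our purpose is to prove the same results, for the same calculi, from a single
truth lemma. We use three observations.
\begin{enumerate}
\item If modal formulas are sorted by the relation that interprets them, the
sixteen modal sequent rules of~\cite{GKO} become two schemes. The five logics
can then be treated at once.
\item The succedent of an unprovable sequent can do the work of a segment. We
let a state with succedent $\lozenge\chi$ see only states with succedent~$\chi$.
\item In place of a maximal theory, we can take a \emph{shortest} antecedent.
Each rule is then used exactly as stated, so weakening and contraction play no
role in the proof. Like cut, they become corollaries.
\end{enumerate}
Besides elementary facts about positive intuitionistic logic, we import only
the compactness theorem for first-order logic. It serves to pass from finite to
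infinite sets of premises.

Several ingredients are known. Deriving cut-admissibility from cut-free
completeness is a classical method; cf.~\cite{Hermant} for intuitionistic logic,
\cite{Takano} for classical modal logics, and~\cite{IEL} for a model of
intuitionistic epistemic logic made of unprovable single-succedent sequents. Our
classification of formulas is the uniform notation of Smullyan and
Fitting~\cite{Smullyan,Fitting}. Our closure operator is adapted from the one
that Fiorentini and Ferrari~\cite{FF} use for intuitionistic countermodels.
The second observation is closest to the canonical models
of~\cite{AMPR,MdP}, whose states carry an extra set of formulas that must fail
at all successors, and to the segment built in~\cite[Lemma~IV.5]{GSC} to refute
a given diamond. Here the sequent itself supplies this information. Other
calculi for $\ck$ have been analysed semantically in~\cite{MS} and, with
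refutation calculi and neighbourhood models, in~\cite{DGO}.

Sections~\ref{sec:logics}--\ref{sec:sequents} present the logics and their
calculi and establish soundness. The completeness argument is in
Section~\ref{sec:main}.

\section{Modal expansions of Nelson's logic}\label{sec:logics}

Formulas are built from a countable set $\Prop$ of variables by the grammar
\[
\phi::=p\mid\sn\phi\mid(\phi\wedge\phi)\mid(\phi\vee\phi)\mid(\phi\to\phi)
\mid\Box\phi\mid\lozenge\phi.
\]

\begin{definition}[Kinds and components]
Every formula has exactly one of the following \emph{kinds}. Its
\emph{components} are listed on the right.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{kind}&\text{formula}&\text{components}\\\hline
\text{literal }(\ell)&p,\ \sn p&\text{none}\\\hline
\text{conjunctive }(\alpha)&\phi\wedge\chi&\phi,\ \chi\\
&\sn(\phi\vee\chi)&\sn\phi,\ \sn\chi\\
&\sn(\phi\to\chi)&\phi,\ \sn\chi\\
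&\sn\sn\phi&\phi\\\hline
\text{disjunctive }(\beta)&\phi\vee\chi&\phi,\ \chi\\
&\sn(\phi\wedge\chi)&\sn\phi,\ \sn\chi\\\hline
\text{implication}&\phi\to\chi&\phi,\ \chi\\\hline
\text{universal }(\nu)&\Box\phi&\phi\\
&\sn\lozenge\phi&\sn\phi\\\hline
\text{existential }(\pi)&\lozenge\phi&\phi\\
&\sn\Box\phi&\sn\phi
\end{array}
\]
We write $\theta_i$ for the $i$th component of $\theta$. Universal and
existential formulas are called \emph{modal}.
\end{definition}

The \emph{length} of a formula is its number of symbols, brackets included. The
components of a formula, taken together, are shorter than the formula.

\begin{definition}[Colours and models]
Each logic $\Lg$ is given by a partition of four relation symbols, whose blocks
we call \emph{colours}:
\[
\begin{array}{l@{\qquad}l}
\cn&\{R^+_\Box\},\ \{R^-_\Box\},\ \{R^+_\lozenge\},\ \{R^-_\lozenge\}\\[2pt]
\cn^\pm&\{R^+_\Box,R^+_\lozenge\},\ \{R^-_\Box,R^-_\lozenge\}\\[2pt]
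\cn^\curlyvee&\{R^+_\Box,R^-_\Box\},\ \{R^+_\lozenge,R^-_\lozenge\}\\[2pt]
\cn^{\Join}&\{R^+_\Box,R^-_\lozenge\},\ \{R^-_\Box,R^+_\lozenge\}\\[2pt]
\cn^1&\{R^+_\Box,R^-_\Box,R^+_\lozenge,R^-_\lozenge\}
\end{array}
\]
For $\heartsuit\in\{\Box,\lozenge\}$, the colour of $\heartsuit\phi$ is the block
of $R^+_\heartsuit$, and the colour of $\sn\heartsuit\phi$ is the block of
$R^-_\heartsuit$.

An \emph{$\Lg$-model} consists of a non-empty preordered set $\st{W}{\leq}$, a
binary relation $R_c$ on $W$ for each colour $c$ (interpreting all symbols in
$c$), and maps $v^+,v^-$ from $\Prop$ to upward closed subsets of $W$. Truth at a
state is defined as follows, where $\nu$ and $\pi$ have colour $c$.
\[
\begin{array}{l@{\quad\text{iff}\quad}l}
w\Vdash p&w\in v^+(p)\\
w\Vdash\sn p&w\in v^-(p)\\
w\Vdash\alpha&w\Vdash\alpha_i\text{ for every }i\\
w\Vdash\beta&w\Vdash\beta_i\text{ for some }i\\
w\Vdash\phi\to\chi&\forall w'\geq w:\ w'\Vdash\phi\text{ implies }w'\Vdash\chi\\
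w\Vdash\nu&\forall w'\geq w\ \forall u\in R_c(w'):\ u\Vdash\nu_1\\
w\Vdash\pi&\forall w'\geq w\ \exists u\in R_c(w'):\ u\Vdash\pi_1
\end{array}
\]
We write $\Gamma\models_\Lg\phi$ if, in every $\Lg$-model, $\phi$ is true at
each state where all members of $\Gamma$ are true.
\end{definition}

This is the semantics of~\cite{GKO}: positive support $w\Vdash^+\phi$ is
$w\Vdash\phi$, and negative support $w\Vdash^-\phi$ is $w\Vdash\sn\phi$. By
induction on length, truth is \emph{persistent}, that is, preserved upwards
along $\leq$. From now on, $\Lg$ is any one of the five logics.

\section{Hilbert calculi}\label{sec:hilbert}

We abbreviate $\sn\lozenge\sn\phi$ to $\blacksquare\phi$ and $\sn\Box\sn\phi$ to
$\blacklozenge\phi$. We call $\Box,\blacksquare$ \emph{boxes} and
$\lozenge,\blacklozenge$ \emph{diamonds}. Each of these four operators takes the
kind and colour of the formulas that it builds. As usual,
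$\phi\leftrightarrow\chi$ is $(\phi\to\chi)\wedge(\chi\to\phi)$.

\begin{definition}[The calculi $\HL$~\cite{GKO}]
Every $\HL$ has the axiom schemes of positive intuitionistic logic, modus ponens,
the negation axioms
\begin{align*}
\sn\sn\phi&\leftrightarrow\phi&
\sn(\phi\wedge\chi)&\leftrightarrow(\sn\phi\vee\sn\chi)\\
\sn(\phi\vee\chi)&\leftrightarrow(\sn\phi\wedge\sn\chi)&
\sn(\phi\to\chi)&\leftrightarrow(\phi\wedge\sn\chi)
\end{align*}
and the following modal axioms and rules, where $\heartsuit\in\{\Box,\lozenge\}$.
\begin{align*}
\top_\Box&:\ \Box(\phi\to\phi)&
\top_\lozenge&:\ \blacksquare(\phi\to\phi)\\
\wedge_\Box&:\ (\Box\phi\wedge\Box\chi)\to\Box(\phi\wedge\chi)&
\wedge_\lozenge&:\ (\sn\lozenge\phi\wedge\sn\lozenge\chi)\to\sn\lozenge(\phi\vee\chi)\\
\rr_\heartsuit&:\ \frac{\vdash\phi\to\chi}{\vdash\heartsuit\phi\to\heartsuit\chi}&
\rr^\sim_\heartsuit&:\ \frac{\vdash\sn\phi\to\sn\chi}
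{\vdash\sn\heartsuit\phi\to\sn\heartsuit\chi}
\end{align*}
The calculi for $\cn^\pm$, $\cn^\curlyvee$, and $\cn^{\Join}$ add the
corresponding row below. The calculus for $\cn^1$ adds all three rows.
\begin{align*}
\pm_\Box&:\ \Box(\phi\to\chi)\to(\lozenge\phi\to\lozenge\chi)&
\pm_\lozenge&:\ \blacksquare(\sn\phi\to\sn\chi)\to(\sn\Box\phi\to\sn\Box\chi)\\
\curlyvee_\Box&:\ \Box(\phi\to\chi)\to(\blacklozenge\phi\to\blacklozenge\chi)&
\curlyvee_\lozenge&:\ \blacksquare(\phi\to\chi)\to(\lozenge\phi\to\lozenge\chi)\\
{\Join_\Box}&:\ \Box\phi\leftrightarrow\blacksquare\phi&
{\Join_\lozenge}&:\ \lozenge\phi\leftrightarrow\blacklozenge\phi
\end{align*}
We write $\Gamma\vdash_{\HL}\phi$, or $\Gamma\vdash\phi$, if $\phi$ follows from
$\Gamma$ and theorems of $\HL$ by modus ponens.
\end{definition}

The modal rules thus apply only to theorems, and the deduction theorem holds.

\begin{proposition}[Soundness]\label{prop:sound}
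If $\Gamma\vdash_{\HL}\phi$, then $\Gamma\models_\Lg\phi$.
\end{proposition}
\begin{proof}
Modus ponens preserves truth at a state, so it suffices to see that theorems are
valid. The positive axioms are valid by persistence, and the negation axioms
restate the truth conditions. The modal rules preserve validity because the
conditions for $\nu$ and $\pi$ are monotone in the component. The axioms
$\top_\heartsuit$ and $\wedge_\heartsuit$ are immediate from the condition for
$\nu$. When a $\Join$-axiom is present, its two sides have the same truth
condition.

Up to double negations, each remaining axiom is $\nu\to(\pi\to\pi')$, where
$\nu_1=\pi_1\to\pi'_1$ and all three formulas have the same colour $c$. By
persistence, it suffices to show $w\Vdash\pi'$ when $w\Vdash\nu$ and
$w\Vdash\pi$. Every $w'\geq w$ then has an $R_c$-successor verifying $\pi_1$.
That successor also verifies $\nu_1$, and hence $\pi'_1$.\qed
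\end{proof}

For a finite multiset $\Gamma$, let $\Gamma^c$ consist of the components of its
universal members of colour $c$. Nothing below depends on whether repetitions are
kept in $\Gamma^c$. When a multiset occurs with $\vdash$, $\models$, or
$\subseteq$, we mean its underlying set.

\begin{lemma}\label{lem:modal}
Let $\Gamma$ be finite and let $\nu,\pi,\pi'$ have colour $c$.
\begin{enumerate}
\item If $\Gamma^c\vdash\nu_1$, then $\Gamma\vdash\nu$.
\item If $\Gamma^c,\pi_1\vdash\pi'_1$, then $\Gamma,\pi\vdash\pi'$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first put the axioms in uniform shape. Below, $O$ is any of the four
operators, $B$ is a box, and $D$ is a diamond.

(a) \emph{If $\vdash\phi\to\chi$, then $\vdash O\phi\to O\chi$.} Apply
$\rr_\heartsuit$ to $\phi\to\chi$, or $\rr^\sim_\heartsuit$ to
$\sn\sn\phi\to\sn\sn\chi$.

(b) \emph{If a modal formula $\mu$ has the kind and colour of $O$, then
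$\vdash\mu\leftrightarrow O\mu_1$.} Applying $\rr^\sim_\heartsuit$ to both halves
of $\sn\phi\leftrightarrow\sn\sn\sn\phi$ gives
$\sn\lozenge\phi\leftrightarrow\blacksquare\sn\phi$ and
$\sn\Box\phi\leftrightarrow\blacklozenge\sn\phi$. So for each $\mu$, the claim
holds for one such $O$. A second one exists only in $\cn^{\Join}$ and $\cn^1$,
where the $\Join$-axioms make the two equivalent.

(c) \emph{If $\psi^1,\dots,\psi^n\vdash\chi$ with $n\geq0$, then
$B\psi^1,\dots,B\psi^n\vdash B\chi$.} Given (a) and $\top_\heartsuit$, we only
need $\vdash(B\phi\wedge B\psi)\to B(\phi\wedge\psi)$. For $\Box$, this is an
axiom. For $\blacksquare$, axiom $\wedge_\lozenge$ takes us from the antecedent
to $\sn\lozenge(\sn\phi\vee\sn\psi)$. We then apply $\rr^\sim_\lozenge$ to the
theorem $\sn(\sn\phi\vee\sn\psi)\to\sn\sn(\phi\wedge\psi)$.

(d) \emph{If $B$ and $D$ share a colour, then
$\vdash B(\phi\to\chi)\to(D\phi\to D\chi)$.} The pairs $(\Box,\lozenge)$,
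$(\Box,\blacklozenge)$, $(\blacksquare,\lozenge)$, $(\blacksquare,\blacklozenge)$
share a colour exactly when $\HL$ has $\pm_\Box$, $\curlyvee_\Box$,
$\curlyvee_\lozenge$, $\pm_\lozenge$, respectively. The first three axioms are the
claim itself. In the fourth, put $\sn\phi,\sn\chi$ for $\phi,\chi$ and apply~(a)
to $(\phi\to\chi)\to(\sn\sn\phi\to\sn\sn\chi)$.

By (b) and (c), for every box $B$ of colour $c$,
\begin{equation}\label{eq:box}
\Gamma^c\vdash\chi\quad\text{implies}\quad\Gamma\vdash B\chi.
\end{equation}
Item~1 follows by (b). For Item~2, we have $\Gamma^c\vdash\pi_1\to\pi'_1$. Let $D$
have colour~$c$. If some box has colour $c$, then \eqref{eq:box} and (d) give
$\Gamma\vdash D\pi_1\to D\pi'_1$. Otherwise, $\Gamma^c$ is empty and (a) gives the
same. We conclude by (b).\qed
\end{proof}

\section{Sequent calculi}\label{sec:sequents}

\begin{definition}[The calculi $\GL$~\cite{GKO}]
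In a \emph{sequent} $\Gamma\Rightarrow\phi$, the antecedent $\Gamma$ is a finite
multiset of formulas and the succedent $\phi$ is one formula. A sequent is
\emph{provable} if it has a finite derivation by the rules of $\GL$, given in
Fig.~\ref{fig:rules}.
\end{definition}

\begin{figure}[t]
\begin{gather*}
\mathrm{Ax}\,\frac{}{\ell,\Gamma\Rightarrow\ell}\qquad
\alpha_l\,\frac{\alpha_1,\dots,\alpha_k,\Gamma\Rightarrow\gamma}
{\alpha,\Gamma\Rightarrow\gamma}\qquad
\alpha_r\,\frac{\Gamma\Rightarrow\alpha_1\ \ \cdots\ \ \Gamma\Rightarrow\alpha_k}
{\Gamma\Rightarrow\alpha}\\[.5em]
\beta_l\,\frac{\beta_1,\Gamma\Rightarrow\gamma\quad\beta_2,\Gamma\Rightarrow\gamma}
{\beta,\Gamma\Rightarrow\gamma}\qquad
\beta_r\,\frac{\Gamma\Rightarrow\beta_i}{\Gamma\Rightarrow\beta}\\[.5em]
{\to_l}\,\frac{\phi\to\chi,\Gamma\Rightarrow\phi\quad\chi,\Gamma\Rightarrow\gamma}
{\phi\to\chi,\Gamma\Rightarrow\gamma}\qquad
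{\to_r}\,\frac{\Gamma,\phi\Rightarrow\chi}{\Gamma\Rightarrow\phi\to\chi}\\[.5em]
(\nu)\,\frac{\Gamma^c\Rightarrow\nu_1}{\Gamma\Rightarrow\nu}\qquad
(\pi)\,\frac{\Gamma^c,\pi_1\Rightarrow\pi'_1}{\Gamma,\pi\Rightarrow\pi'}
\end{gather*}
\caption{Rules of $\GL$. Here $\alpha$ has $k\in\{1,2\}$ components,
$i\in\{1,2\}$, and $\nu,\pi,\pi'$ have colour $c$.}\label{fig:rules}
\end{figure}

There are no structural rules. Unfolding $\alpha$ and $\beta$ gives the
propositional rules of~\cite{GKO}. Unfolding the colours gives exactly the modal
rules used there for each logic, under the following names.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\Lg&\text{instances of }(\nu)&\text{instances of }(\pi)\\\hline
\cn&\Box,\ \lozenge_\sim&\lozenge,\ \Box_\sim\\
\cn^\pm&\Box,\ \lozenge_\sim&\lozenge^\pm,\ \Box^\pm_\sim\\
\cn^\curlyvee&\Box,\ \lozenge_\sim&\lozenge^\curlyvee,\ \Box^\curlyvee_\sim\\
\cn^{\Join}&\Box^{\Join},\ \lozenge^{\Join}_\sim&
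\lozenge,\ \lozenge^{\Join},\ \Box_\sim,\ \Box^{\Join}_\sim\\
\cn^1&\Box^{\Join},\ \lozenge^{\Join}_\sim&
\lozenge^1,\ \lozenge^{1,\Join},\ \Box^1_\sim,\ \Box^{1,\Join}_\sim
\end{array}
\]
In~\cite{GKO}, the validity of $\Gamma\Rightarrow\phi$ means that of
$\bigwedge\Gamma\to\phi$. Since $\leq$ is reflexive, this amounts to
$\Gamma\models_\Lg\phi$.

\begin{proposition}\label{prop:GH}
If $\Gamma\Rightarrow\phi$ is provable in $\GL$, then $\Gamma\vdash_{\HL}\phi$.
\end{proposition}
\begin{proof}
We use induction on the derivation. By the negation axioms, each $\alpha$ is
equivalent to the conjunction of its components, and each $\beta$ to their
disjunction. The propositional rules are therefore inferences of positive
intuitionistic logic. Lemma~\ref{lem:modal} covers the two modal rules.\qed
\end{proof}

\section{Completeness and cut-admissibility}\label{sec:main}

It remains to refute every unprovable sequent. Read from conclusion to premises,
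the left rules consume their principal formulas. The following closure keeps
track of what has been consumed.

\begin{definition}[Closure]
The set $\cl(\Gamma)$ is the least set including $\Gamma$ that contains
\begin{itemize}
\item a conjunctive formula whenever it contains all its components;
\item a disjunctive formula whenever it contains one of its components;
\item an implication $\psi\to\chi$ whenever it contains $\chi$.
\end{itemize}
\end{definition}

By minimality, $\Gamma\subseteq\cl(\Delta)$ implies
$\cl(\Gamma)\subseteq\cl(\Delta)$, and every member of $\cl(\Gamma)$ outside
$\Gamma$ enters by one of the three clauses. In particular, \emph{a literal or
modal formula is in $\cl(\Gamma)$ only if it is in $\Gamma$}.

Fix a set $S$ of formulas closed under taking components. Until
Theorem~\ref{thm:fmp}, it may be the set of all formulas. We also allow a dummy
succedent $*$, which is not a formula, and count every $\Gamma\Rightarrow *$ as
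unprovable.

\begin{definition}[States]
A finite multiset $\Gamma$ is \emph{reduced} if it has no conjunctive or
disjunctive members and $\Gamma\Rightarrow\psi$ is unprovable for every
$\psi\to\chi$ in $\Gamma$. A \emph{state} is a pair $\st{\Gamma}{\gamma}$ such that
$\Gamma\subseteq S$ is reduced, $\gamma\in S\cup\{*\}$, and
$\Gamma\Rightarrow\gamma$ is unprovable.
\end{definition}

\begin{lemma}\label{lem:state}
Let $\Gamma\Rightarrow\gamma$ be unprovable, with $\Gamma\subseteq S$ and
$\gamma\in S\cup\{*\}$. Then there is a state $\st{\Delta}{\gamma}$ with
$\Gamma\subseteq\cl(\Delta)$.
\end{lemma}
\begin{proof}
Consider the finite multisets $\Delta\subseteq S$ such that
$\Gamma\subseteq\cl(\Delta)$ and $\Delta\Rightarrow\gamma$ is unprovable. One of
them is $\Gamma$. Choose one of least total length, and suppose that a member
$\theta$ prevents it from being reduced. Form $\Delta'$ by replacing one
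occurrence of $\theta$ with
\begin{itemize}
\item all its components, if $\theta$ is conjunctive;
\item one of its components, if $\theta$ is disjunctive;
\item $\chi$, if $\theta=\psi\to\chi$ and $\Delta\Rightarrow\psi$ is provable.
\end{itemize}
By $\alpha_l$, $\beta_l$, or $\to_l$, respectively, $\Delta'\Rightarrow\gamma$ is
unprovable, for a suitable choice of component in the second case. (For
$\gamma=*$, this holds by convention.) Also $\theta\in\cl(\Delta')$, so
$\Gamma\subseteq\cl(\Delta)\subseteq\cl(\Delta')$. As $\Delta'$ is shorter than
$\Delta$, this is a contradiction.\qed
\end{proof}

\begin{definition}[The model $\Mf_S$]\label{def:model}
The domain of $\Mf_S$ is the set of all states. For $w=\st{\Gamma}{\gamma}$ and
$u=\st{\Delta}{\delta}$, we let
\begin{itemize}
\item $w\leq u$ iff $\cl(\Gamma)\subseteq\cl(\Delta)$;
\item $wR_cu$ iff $\Gamma^c\subseteq\cl(\Delta)$ and, in case $\gamma$ is
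existential of colour $c$, $\delta=\gamma_1$;
\item $w\in v^+(p)$ iff $p\in\cl(\Gamma)$, and $w\in v^-(p)$ iff
$\sn p\in\cl(\Gamma)$.
\end{itemize}
\end{definition}

This is an $\Lg$-model: $\st{\varnothing}{*}$ is a state, $\leq$ is a preorder,
the valuations are upward closed, and there is one relation per colour.

To see the role of succedents, take $\Gamma=\{\lozenge(p\vee q)\}$. The states
$\st{\Gamma}{\lozenge p}$ and $\st{\Gamma}{\lozenge q}$ lie above one another.
Along $R^+_\lozenge$, the first sees only states with succedent $p$, such as
$\st{\{q\}}{p}$, and the second only states with succedent $q$. This is how
$\lozenge(p\vee q)$ can hold while $\lozenge p$ and $\lozenge q$ both fail.

\begin{lemma}[Truth lemma]\label{lem:truth}
For every $\phi\in S$ and every state $w=\st{\Gamma}{\gamma}$:
\begin{enumerate}
\item[\textup{(1)}] if $\phi\in\cl(\Gamma)$, then $w\Vdash\phi$;
\item[\textup{(2)}] if $\Gamma\Rightarrow\phi$ is unprovable, then
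$w\nVdash\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove both claims, for all states, by induction on the length of $\phi$.

\smallskip\noindent\emph{Literals.}
Claim (1) holds by definition. In (2), $\phi\notin\Gamma$ by $\mathrm{Ax}$, so
$\phi\notin\cl(\Gamma)$.

\smallskip\noindent\emph{Conjunctive (respectively, disjunctive) formulas.}
(1) As $\Gamma$ is reduced, $\phi\notin\Gamma$. So every (some) component of
$\phi$ is in $\cl(\Gamma)$, and hence true at $w$.
(2) By the right rule, $\Gamma\Rightarrow\phi_i$ is unprovable for some (every)
$i$, and for such $i$ we have $w\nVdash\phi_i$.

\smallskip\noindent\emph{Implications $\phi=\psi\to\chi$.}
(1) Let $w\leq w'=\st{\Gamma'}{\gamma'}$ and $w'\Vdash\psi$. By (2) for $\psi$,
the sequent $\Gamma'\Rightarrow\psi$ is provable. As $\Gamma'$ is reduced,
$\phi\notin\Gamma'$. But $\phi\in\cl(\Gamma')$, so $\chi\in\cl(\Gamma')$ and
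$w'\Vdash\chi$.

(2) By $\to_r$, the sequent $\Gamma,\psi\Rightarrow\chi$ is unprovable.
Lemma~\ref{lem:state} gives a state $u=\st{\Delta}{\chi}$ with
$\Gamma\cup\{\psi\}\subseteq\cl(\Delta)$. Then $w\leq u$, $u\Vdash\psi$, and
$u\nVdash\chi$.

\smallskip\noindent\emph{Universal formulas of colour $c$.}
(1) Let $w\leq\st{\Gamma'}{\gamma'}\mathrel{R_c}u=\st{\Delta}{\delta}$. Since
$\phi$ is modal and belongs to $\cl(\Gamma')$, it belongs to $\Gamma'$. So
$\phi_1\in(\Gamma')^c\subseteq\cl(\Delta)$ and $u\Vdash\phi_1$.

(2) The pair $w'=\st{\Gamma}{\phi}$ is a state and $w\leq w'$. By rule $(\nu)$,
the sequent $\Gamma^c\Rightarrow\phi_1$ is unprovable. Lemma~\ref{lem:state} gives
a state $u=\st{\Delta}{\phi_1}$ with $\Gamma^c\subseteq\cl(\Delta)$. Then
$u\nVdash\phi_1$, and $w'R_cu$ because $\phi$ is not existential.

\smallskip\noindent\emph{Existential formulas of colour $c$.}
(1) Let $w\leq w'=\st{\Gamma'}{\gamma'}$. As before, $\phi\in\Gamma'$. Put
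$\delta=\gamma'_1$ if $\gamma'$ is existential of colour $c$, and $\delta=*$
otherwise. The sequent $(\Gamma')^c,\phi_1\Rightarrow\delta$ is unprovable, since
in the first case rule $(\pi)$ would turn a proof of it into a proof of
$\Gamma'\Rightarrow\gamma'$. Lemma~\ref{lem:state} gives a state
$u=\st{\Delta}{\delta}$ with $(\Gamma')^c\cup\{\phi_1\}\subseteq\cl(\Delta)$. Then
$w'R_cu$ and $u\Vdash\phi_1$.

(2) Again, $w'=\st{\Gamma}{\phi}$ is a state and $w\leq w'$. Every $R_c$-successor
of $w'$ has succedent $\phi_1$, so $\phi_1$ fails there by (2) for $\phi_1$.\qed
\end{proof}

The main results of~\cite{GKO} now follow together.

\begin{theorem}[Completeness and cut-admissibility]\label{thm:main}
Let $\Lg$ be one of $\cn$, $\cn^\pm$, $\cn^\curlyvee$, $\cn^{\Join}$, $\cn^1$.
\begin{enumerate}
\item A sequent $\Gamma\Rightarrow\phi$ is provable in $\GL$ iff
$\Gamma\models_\Lg\phi$.
\item For every set $\Gamma$ of formulas, finite or infinite,
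$\Gamma\vdash_{\HL}\phi$ iff $\Gamma\models_\Lg\phi$.
\item Cut is admissible in $\GL$: if $\Gamma\Rightarrow\phi$ and
$\phi,\Delta\Rightarrow\chi$ are provable, so is $\Gamma,\Delta\Rightarrow\chi$.
Weakening and contraction are admissible as well.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Gamma$ be a finite multiset. If $\Gamma\Rightarrow\phi$ is provable, then
$\Gamma\vdash_{\HL}\phi$ by Proposition~\ref{prop:GH}. This in turn implies
$\Gamma\models_\Lg\phi$ by Proposition~\ref{prop:sound}. If
$\Gamma\Rightarrow\phi$ is unprovable, take $S\supseteq\Gamma\cup\{\phi\}$.
Lemma~\ref{lem:state} gives a state $\st{\Delta}{\phi}$ with
$\Gamma\subseteq\cl(\Delta)$. By Lemma~\ref{lem:truth}, this state verifies
$\Gamma$ but not $\phi$. This proves Item~1, and Item~2 for finite $\Gamma$.

For infinite $\Gamma$, it remains to see that $\Gamma\models_\Lg\phi$ implies
$\Gamma_0\models_\Lg\phi$ for some finite $\Gamma_0\subseteq\Gamma$. View each
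$v^+(p)$ and $v^-(p)$ as a unary predicate. The $\Lg$-models are then the models
of the first-order theory $T$ stating that $\leq$ is a preorder and that these
predicates are upward closed. The truth conditions express $x\Vdash\psi$ by a
first-order formula $\psi^\circ(x)$. With a new constant $a$,
$\Gamma\models_\Lg\phi$ says that $\phi^\circ(a)$ is a classical consequence of
$T\cup\{\psi^\circ(a)\mid\psi\in\Gamma\}$. By the compactness theorem, a
consequence of a set of first-order sentences is a consequence of a finite
subset. This gives $\Gamma_0$.

Item~3 follows from Item~1, because $\models_\Lg$ is closed under cut, weakening,
and contraction by its definition.\qed
\end{proof}

Decidability needs only a finite choice of $S$.

\begin{theorem}[Finite model property]\label{thm:fmp}
Let $\Lg$ be one of the five logics, let $\Gamma$ be finite, and let $n$ be the
number of subformulas of $\Gamma\cup\{\phi\}$. If $\Gamma\not\models_\Lg\phi$, this
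is witnessed by an $\Lg$-model with at most $(2n+1)4^n$ states. Hence
$\Lg$-validity is decidable.
\end{theorem}
\begin{proof}
Let $S$ consist of $\psi$ and $\sn\psi$ for all these subformulas $\psi$. Then $S$
is closed under components and $|S|\leq2n$. By the preceding proof, $\Mf_S$ is a
countermodel. Definition~\ref{def:model} ignores multiplicities, so we may
identify states that have the same succedent and the same underlying set of
antecedent formulas. Two classes are related exactly when any two of their
representatives are, so truth is preserved, by induction on length. At most
$(|S|+1)2^{|S|}$ states remain. To decide validity, inspect all $\Lg$-models up to
this size over the variables concerned.\qed
\end{proof}

We also recover the disjunction and constructive falsity properties.

\begin{corollary}
In each of the five logics, $\phi\vee\chi$ is valid iff $\phi$ or $\chi$ is, and
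$\sn(\phi\wedge\chi)$ is valid iff $\sn\phi$ or $\sn\chi$ is.
\end{corollary}
\begin{proof}
Only $\beta_r$ can conclude a sequent with empty antecedent and disjunctive
succedent. Now apply Theorem~\ref{thm:main}.\qed
\end{proof}

\section{Conclusion and perspectives}

For all five logics, completeness, cut-admissibility, and decidability come from
Lemmas~\ref{lem:state} and~\ref{lem:truth}. Being semantic, the argument gives no
cut-reduction procedure and no bounds on the height of proofs. In particular, it
does not reprove the height-preserving forms of weakening and contraction that
serve as auxiliary results in~\cite{GKO}. Nor does Theorem~\ref{thm:fmp} settle
the conjecture made there that the logics are $\mathsf{PSpace}$-complete.

The two lemmas never use the particular partition into colours. They therefore
apply to Fig.~\ref{fig:rules} under any identification of the four relations. A
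natural next question is whether succedents can also replace segments when the
relations must be transitive or must interact with the preorder.

\begin{thebibliography}{99}

\bibitem{AMPR}
Alechina, N., Mendler, M., de Paiva, V., Ritter, E.: Categorical and Kripke
semantics for constructive S4 modal logic. In: CSL 2001. LNCS, vol.~2142,
pp.~292--307. Springer (2001)

\bibitem{AN}
Almukdad, A., Nelson, D.: Constructible falsity and inexact predicates. Journal of
Symbolic Logic \textbf{49}(1), 231--233 (1984)

\bibitem{DGO}
Dalmonte, T., Grellois, C., Olivetti, N.: Terminating calculi and countermodels
for constructive modal logics. In: TABLEAUX 2021. LNCS, vol.~12842, pp.~391--408.
Springer (2021)

\bibitem{FF}
Fiorentini, C., Ferrari, M.: Duality between unprovability and provability in
forward proof-search for intuitionistic propositional logic. arXiv:1804.06689
(2018)

\bibitem{Fitting}
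Fitting, M.: Proof Methods for Modal and Intuitionistic Logics. Reidel (1983)

\bibitem{GKO}
Gao, H., Kozhemiachenko, D., Olivetti, N.: Paraconsistent constructive modal
logic. arXiv preprint (August 2025)

\bibitem{GSC}
de Groot, J., Shillito, I., Clouston, R.: Semantical analysis of intuitionistic
modal logics between CK and IK. arXiv:2408.00262 (2024)

\bibitem{Hermant}
Hermant, O.: Semantic cut elimination in the intuitionistic sequent calculus. In:
TLCA 2005. LNCS, vol.~3461, pp.~221--233. Springer (2005)

\bibitem{KW}
Kamide, N., Wansing, H.: Proof theory of Nelson's paraconsistent logic: a uniform
perspective. Theoretical Computer Science \textbf{415}, 1--38 (2012)

\bibitem{MdP}
Mendler, M., de Paiva, V.: Constructive CK for contexts. In: Context
Representation and Reasoning (CRR 2005) (2005)

\bibitem{MS}
Mendler, M., Scheele, S.: Cut-free Gentzen calculus for multimodal CK. Information
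and Computation \textbf{209}(12), 1465--1490 (2011)

\bibitem{Sato}
Sato, Y.: Intuitionistic and constructive modal logics for classical modal
logicians. arXiv:2608.29708 (2026)

\bibitem{SV}
Sedl\'ar, I., Vigiani, P.: Modal extensions of generalised Nelson logics.
arXiv:2610.10008 (2026)

\bibitem{IEL}
Semantic cut-elimination (following Su \& Sano). Coq development, Saarland
University,
\url{https://www.ps.uni-saarland.de/extras/iel/website/iel.semanticCutElimination.html}

\bibitem{Smullyan}
Smullyan, R.M.: First-Order Logic. Springer (1968)

\bibitem{Takano}
Takano, M.: A semantical analysis of cut-free calculi for modal logics. Reports on
Mathematical Logic \textbf{53}, 43--65 (2018)

\bibitem{Wijesekera}
Wijesekera, D.: Constructive modal logics I. Annals of Pure and Applied Logic
\textbf{50}, 271--301 (1990)

\end{thebibliography}
\end{document}
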